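# Relative error in the estimation of the position value of convex games: a bond-based approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Position value; Convex game; Sampling; Lower bound

## Abstract

In this paper, we study when the sampling guarantees for the position value can be strengthened from absolute to relative error. We consider zero-normalized convex games on connected networks, and we measure cost by the number of evaluations of the characteristic function. For the Shapley value of these games, polynomially many evaluations are known to suffice. We show that the worst-case cost for the position value is instead exponential in the size $k$ of the largest bond, that is, of the largest minimal edge cut. First, we construct outerplanar networks with $O(k)$ nodes on which every randomized procedure needs exponentially many evaluations, even to order two nodes whose values differ by an exponential factor. Second, we give an unbiased estimator whose cost on every network is at most $16^k$ times a polynomial. Hence, a restriction on bond size ensures polynomial cost exactly when it is logarithmic in the number of nodes. Finally, for outerplanar networks, we prove that the optimal base of the exponential is $e^{1/e}=1.4446\ldots$

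## 1. Introduction

In this paper, we examine the limits of sampling as a way of computing the position value. This allocation rule, due to Meesen (1988) and Borm et al. (1992), gives each node half of the Shapley value (Shapley, 1953) of each of its links. Algaba and Saavedra-Nieves (2024) proposed it as a centrality measure. Following Castro et al. (2009), they estimated it from random orders of the links, bounded the absolute error, and ranked the members of several real networks.

Position values can be exponentially smaller than the worth of the grand coalition, and an absolute guarantee says little about the order of such values. A relative guarantee orders correctly any two nodes whose values are not close in ratio. For superadditive games it is easily seen to be out of reach (Remark 3.2). The natural class for the question is that of convex games, which contains the unanimity game behind the grand coalition connectivity game of Algaba and Saavedra-Nieves (2024).

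The literature suggests a positive answer for this class. Liben-Nowell et al. (2012) gave a fully polynomial randomized approximation scheme for the Shapley value of convex games. Recently, Jimbo and Matsui (2026) obtained one for spanning tree saving games. On a tree, the link game inherits convexity (van den Nouweland & Borm, 1991), so the first scheme applies to the position value. This inheritance fails in the presence of cycles. On the negative side, Bachrach et al. (2010) gave lower bounds for approximating power indices of general simple games, and Aziz et al. (2009) proved that exact computation is #P-hard for the grand coalition connectivity link game. To our knowledge, relative estimation for general convex games on networks with cycles has not been settled.

We answer this question in terms of the size $k$ of the largest bond. For zero-normalized convex games, relative error $\varepsilon$ and any fixed $\eta\in(0,1)$, we obtain the following bounds on the number of evaluations. The upper bounds omit factors polynomial in the size of the network and in $1/\varepsilon$.

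| Networks | Necessary in the worst case | Sufficient |
|---|---|---|
| All connected networks | $\frac12 e^{(1-\eta)k/e}$ | $16^k$ |
| Connected outerplanar networks | $\frac12 e^{(1-\eta)k/e}$ | $e^{(1+\eta)k/e}$ |

The lower bound uses no complexity assumption and concerns a node of degree two. The upper bounds count evaluations and are not statements about running time.

Several of our tools are borrowed. Hiding a random set behind a threshold is a standard device in submodular optimization (Svitkina & Fleischer, 2011). The general estimator uses pairwise minimum cuts in the spirit of Gomory and Hu (1961), the first-witness decomposition of Karp and Luby (1983), and a mixture of sampling distributions (Veach & Guibas, 1995). Its main new ingredient is the exchange inequality in Lemma 4.2. The sharp upper bound comes from an analysis of the "go with the winners" method (Aldous & Vazirani, 1994; Del Moral, 2004).

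The remainder has five sections. Section 2 fixes the notation and the cost model. Section 3 contains the lower bound. Section 4 presents the estimator for arbitrary networks, and Section 5 determines the optimal base for outerplanar networks. Section 6 collects some final comments.

## 2. Preliminaries

### 2.1. On convex games and the position value

A TU game $(N,v)$, with $n=|N|$ and $v(\emptyset)=0$, is *convex* if
$$v(S\cup T)+v(S\cap T)\ge v(S)+v(T)\quad\text{for all } S,T\subseteq N.$$
It is *zero-normalized* if $v(\{i\})=0$ for all $i$. We denote by $\mathcal C^N$ the class of games with both properties. For disjoint coalitions $A$ and $B$, let
$$g(A,B)=v(A\cup B)-v(A)-v(B).$$
By convexity, $g$ is nonnegative and nondecreasing in each argument.

A network $(N,L)$ is a connected simple graph, and $L_i$ is the set of links at node $i$. The *link game* $r^L$ assigns to each $L'\subseteq L$ the sum of $v$ over the components of $(N,L')$. Let $Sh_{ij}$ be the Shapley value of link $ij$ in this game. The position value and its version with positive weights are
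$$\pi_i=\frac12\sum_{ij\in L_i}Sh_{ij},\qquad \pi_i^\omega=\sum_{ij\in L_i}\frac{w_i}{w_i+w_j}\,Sh_{ij}.$$

A *procedure* knows the network and learns about $v$ only by evaluating it on coalitions. It may choose them randomly and adaptively. Its *cost* is the largest number of evaluations that it makes. For $\varepsilon\in(0,1/2]$, it estimates $\pi_i^\omega$ *with relative error $\varepsilon$* if
$$\mathbb P\big(|\hat\pi_i^\omega-\pi_i^\omega|\le\varepsilon\pi_i^\omega\big)\ge 3/4\quad\text{for every } v\in\mathcal C^N.$$
The median of $O(\ln(1/\alpha))$ independent runs has confidence $1-\alpha$.

### 2.2. On bonds and marginal contributions

A *bond* is an inclusion-minimal set of links whose removal disconnects the network. The *bond number* $k$ is the largest size of a bond. Removing a bond leaves exactly two components, so
$$k\le |L|-n+2. \tag{1}$$
For instance, trees have $k=1$. The Madrid train network of Algaba and Saavedra-Nieves (2024), with 18 nodes and 19 links, has $k\le3$.

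Fix a link $ij$ and put $E=L\setminus\{ij\}$. For a set $M\subseteq E$ of missing links, let $A(M)$ and $B(M)$ be the components of $i$ and $j$ in $(N,E\setminus M)$. Write $S(M)=A(M)\cup B(M)$. We call $M$ *separating* if $A(M)\ne B(M)$. The marginal contribution of $ij$ to $E\setminus M$ is
$$\gamma(M)=\begin{cases}g(A(M),B(M)),&\text{if $M$ is separating},\\0,&\text{otherwise}.\end{cases}$$
It costs at most three evaluations, and it is nonincreasing on the separating sets.

The minimal separating sets will be called *cuts*. Adding $ij$ to a cut gives a bond, so every cut $\beta$ has $|\beta|\le k-1$. We fix an order of the cuts, so that each separating set contains a *first* cut.

Give the links independent exponential labels of mean one, and order them by decreasing label. Let $M_t$ be the set of links in $E$ with label at most $t$. It contains each link independently with probability $q(t)=1-e^{-t}$. Conditioning on the label of $ij$ gives
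$$Sh_{ij}=I(\gamma),\qquad\text{where}\quad I(f)=\int_0^\infty e^{-t}\,\mathbb E f(M_t)\,dt. \tag{2}$$

We record three elementary facts. A set $M$ has weight $I(\mathbf 1_{\{M\}})=1/\big(|L|\binom{|E|}{|M|}\big)$, whereas $\mathbb P(M_t=M)\le1/\binom{|E|}{|M|}$. Therefore,
$$\mathbb Ef(M_t)\le |L|\,I(f)\quad\text{for all } f\ge0 \text{ and all } t. \tag{3}$$
By concavity,
$$q(st)\ge s\,q(t)\quad\text{for } 0\le s\le1. \tag{4}$$
Finally, call a family $F$ of sets *decreasing* if it is closed under taking subsets. Since $M_{2t}$ is distributed as the union of two independent copies of $M_t$, such a family satisfies (cf. Bollobás & Thomason, 1987)
$$\mathbb P(M_{2t}\in F)\le\mathbb P(M_t\in F)^2. \tag{5}$$

## 3. A lower bound for the position value

In the network below, the links of one node matter only when many other links are missing. This moves weight away from the grand coalition, towards coalitions among which a convex game can hide information.

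**Theorem 3.1.** *For every $\eta\in(0,1)$ there are constants $C$ and $c>1$ with the following property. For each $k\ge2$, there is an outerplanar network with bond number $k$ and at most $Ck$ nodes, containing a node $i$ of degree two and a node $i'$, on which each of these tasks has cost at least $\frac12e^{(1-\eta)k/e}$:*

*(a) estimating $\pi_i$ within a factor smaller than $c^k$, with probability at least $3/4$, for every $v\in\mathcal C^N$;*

*(b) deciding which of $\pi_i$ and $\pi_{i'}$ is larger, with probability at least $3/4$, for every $v\in\mathcal C^N$ in which both are positive and differ by a factor of at least $c^k$.*

**Proof.** Choose a positive integer $b$ such that $b^2/\lceil e(b+3)^2\rceil\ge(1-\eta)/e$, and put
$$z=\lceil e(b+3)^2\rceil k,\qquad c=\sqrt{(b+3)/(b+1)}.$$

*The network.* Take a ladder formed by two paths $x_1\cdots x_k$ and $y_1\cdots y_k$ and the rungs $x_ly_l$, for $l=1,\dots,k$. Attach a set $Z$ of $z$ pendant nodes to $x_k$, and one pendant node $i'$ to $y_k$. Let $i=x_1$. This network is outerplanar and has $O(k)$ nodes. The rungs form a bond, and by (1) no bond is larger.

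*The games.* For a nondecreasing $f:2^Z\to\{0,1\}$ and a number $\theta>0$, define
$$v_f(S)=\binom{|S\cap Z|}{2}+\mathbf 1[x_k,y_k\in S]\,f(S\cap Z)+\theta\,\mathbf 1[y_k,i'\in S].$$
Convexity is equivalent to the nonnegativity of the second differences for all pairs of distinct players. For two members of $Z$, the first term contributes $1$ and the second at least $-1$. For every other pair, each term contributes a nonnegative amount. Hence $v_f\in\mathcal C^N$.

Let $f_0(Y)=1$ exactly when $|Z\setminus Y|\le bk$. For $T\subseteq Z$ with $|T|=bk$, let
$$f_T(Y)=\max\{f_0(Y),\mathbf 1[T\subseteq Y]\}.$$

*The values.* In the link game, the first and third terms of $v_f$ depend only on pendant links. Thus, a link at $i$ contributes only when its arrival connects $x_k$ and $y_k$. The only simple path from $x_k$ to $y_k$ through $i$ is $x_k\cdots x_1y_1\cdots y_k$. So the event occurs exactly when the other $2k-2$ links of this path are present and the remaining $k-1$ rungs are missing. By (2),
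$$\pi_i(v_f)=\int_0^1q^{k-1}(1-q)^{2k-2}\,\mathbb Ef(Y_q)\,dq, \tag{6}$$
where $Y_q$ omits each member of $Z$ independently with probability $q$. Also, $\pi_{i'}(v_f)=\theta/2$.

Since $\mathbb Ef_T(Y_q)\ge(1-q)^{bk}$, the beta integral gives
$$\pi_i(v_{f_T})\ge\frac{(k-1)!}{((b+3)k)^k}.$$
Let $U$ be the $(bk+1)$-th smallest of $z$ independent uniform variables on $[0,1]$. Then $\mathbb Ef_0(Y_q)=\mathbb P(U>q)$, so
$$0<\pi_i(v_{f_0})\le\frac{\mathbb EU^k}{k}=\frac1k\prod_{l=1}^k\frac{bk+l}{z+l}\le\frac1k\Big(\frac{(b+1)k}{z}\Big)^k.$$
Using $k!\ge(k/e)^k$, we obtain
$$\frac{\pi_i(v_{f_T})}{\pi_i(v_{f_0})}\ge\Big(\frac{z}{e(b+1)(b+3)k}\Big)^k\ge c^{2k}.$$
As (6) does not involve $\theta$, we may set $\theta=2c^k\pi_i(v_{f_0})$. A procedure for either task then distinguishes $v_{f_0}$ from every $v_{f_T}$, with error probability at most $1/4$ on each game.

*The cost.* Choose $T$ uniformly at random. The games $v_{f_0}$ and $v_{f_T}$ differ on a coalition only if it contains $T$ and omits more than $bk$ members of $Z$. For a fixed coalition, this has probability at most
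$$(1-bk/z)^{bk}\le e^{-b^2k^2/z}\le e^{-(1-\eta)k/e}.$$
Fix the random choices of a procedure of cost $Q$, and consider the coalitions that it evaluates on $v_{f_0}$. Its run on $v_{f_T}$ is different with probability at most $Qe^{-(1-\eta)k/e}$. Averaged over the random choices, this probability must be at least $1/2$, and the bound follows. □

The two games differ only on coalitions containing $x_k$. Therefore, the same bound holds if an evaluation of the whole link game counts as one evaluation.

**Remark 3.2.** For superadditive games, exponential cost already appears when $k=1$. Take a star with centre $x$, a leaf $i$, and a set $Z$ of $2s$ further leaves. Let $v(S)=\mathbf 1[x\in S,\ |S\cap Z|>s]$, so that $\pi_i=0$. For any $T\subseteq Z$ of size $s$, raising $v(T\cup\{x,i\})$ to $1$ preserves superadditivity and makes $\pi_i$ positive. By the argument above, relative estimation needs at least $\frac12\binom{2s}{s}$ evaluations.

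## 4. Estimating the position value on arbitrary networks

We now show that the exponential dependence can be confined to the bond number. Sampling orders uniformly does not achieve this. In the network of Theorem 3.1, let $z$ be arbitrary and take $f(Y)=\mathbf 1[Y=Z]$. By (6), a uniform order gives node $i$ a nonzero contribution with probability at most $2(k-1)!/z^k$. For fixed $k$, that method therefore needs a sample of size $\Omega(n^k)$.

Fix a link $ij$. For nodes $x$ and $y$, let $\mathcal E_{xy}$ be the family of separating sets $M$ with $x\in A(M)$ and $y\in B(M)$. Let $\mathcal P$ be the set of pairs with $\mathcal E_{xy}\ne\emptyset$, and write $\chi_{xy}(t)=\mathbb P(M_t\in\mathcal E_{xy})$. One observation is obtained as follows.

1. Draw $t$ from the exponential distribution of mean one, and $(x,y)$ uniformly from $\mathcal P$.
2. Draw $M$ from the law of $M_t$ conditioned on $\mathcal E_{xy}$.
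3. Return $X_{ij}=\gamma(M)/\varrho(t,M)$, where
$$\varrho(t,M)=\frac1{|\mathcal P|}\sum_{(x',y')\in\mathcal P}\frac{\mathbf 1[M\in\mathcal E_{x'y'}]}{\chi_{x'y'}(t)}.$$

Only the last step evaluates $v$. The function $\varrho$ is the density of $(t,M)$ with respect to the measure in (2). It is positive on all separating sets, because these form $\mathcal E_{ij}$. Hence $\mathbb EX_{ij}=Sh_{ij}$.

To bound the variance, we first compare $g(A,B)$ with functions of $A\cup B$. For distinct $x,y\in S$, define
$$\lambda_{xy}(S)=\min\{g(W,S\setminus W):W\subseteq S,\ x\in W,\ y\notin W\},$$
and put $\lambda_{xy}(S)=0$ if $S$ omits $x$ or $y$.

**Lemma 4.1.** *Let $v\in\mathcal C^N$. Each $\lambda_{xy}$ is nondecreasing, and the function*
$$\Gamma(M)=\sum_{(x,y)\in\mathcal P}\mathbf 1[M\in\mathcal E_{xy}]\,\lambda_{xy}(S(M))$$
*satisfies $\gamma\le\Gamma\le n^2\gamma$.*

**Proof.** Restricting a partition to a smaller set cannot increase $g$, which proves the first claim.

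Both $\gamma$ and $\Gamma$ vanish on nonseparating sets. Let $M$ be separating, with components $A$ and $B$ and union $S$. Each term of $\Gamma(M)$ is at most $g(A,B)$, so $\Gamma\le n^2\gamma$.

The function $W\mapsto g(W,S\setminus W)$ is nonnegative and submodular. Its value on a union or an intersection is therefore at most the sum of its values on the sets involved. If $W_{xy}$ attains $\lambda_{xy}(S)$, then
$$A=\bigcup_{x\in A}\bigcap_{y\in B}W_{xy}.$$
It follows that $g(A,B)\le\sum_{x\in A,\,y\in B}\lambda_{xy}(S)=\Gamma(M)$. □

There may be very many cuts. The next lemma handles all of them together, with a loss that depends only on their size.

**Lemma 4.2.** *Fix $(x,y)\in\mathcal P$, and write $\mathcal E=\mathcal E_{xy}$ and $\chi=\chi_{xy}$. Let $D$ be a decreasing family of subsets of $E$ such that membership of $M$ in $D$ depends only on $S(M)$. Put $p(t)=\mathbb P(M_t\in D)$ and $\psi(t)=\mathbb P(M_t\in\mathcal E\cap D)$. Then, for all $t>0$,*
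$$\chi(2t)\,p(t)\le2^{k-1}\psi(t) \tag{7}$$
*and*
$$\chi(t)\,\psi(t)\le16^{k-1}\psi(t/4)^2. \tag{8}$$

**Proof.** For a cut $\beta$, let $F_\beta$ consist of the sets $R\subseteq E\setminus\beta$ such that $\beta\cup R$ lies in $\mathcal E$ and has $\beta$ as its first cut. A separating subset of a member of $\mathcal E$ is again in $\mathcal E$, so $F_\beta$ is decreasing. With $p_\beta(t)=\mathbb P(M_t\setminus\beta\in F_\beta)$, we have
$$\chi(t)=\sum_\beta q(t)^{|\beta|}p_\beta(t). \tag{9}$$

Let $M$ and $M'$ be independent copies of $M_t$, and put $q=q(t)$. Let $G_\beta$ be the event $(M\cup M')\setminus\beta\in F_\beta$, which has probability $p_\beta(2t)$. By the inequality of Harris (1960), decreasing events in a product space are nonnegatively correlated. Together with (4) and (9), this gives
$$\chi(2t)p(t)\le2^{k-1}\sum_\beta q^{|\beta|}\,\mathbb P(G_\beta,\ M\in D). \tag{10}$$

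Condition on values $R=M\setminus\beta$ and $R'=M'\setminus\beta$ for which $G_\beta$ holds. Call $J\subseteq\beta$ *admissible* if $R\cup J\in\mathcal E\cap D$. We claim that, if $M\in D$, then $M\cap\beta$ is contained in an admissible set.

Indeed, take a minimal separating set $M^*$ subject to $M\subseteq M^*\subseteq M\cup\beta$. By minimality, every link of $M^*\setminus M$ joins $A(M^*)$ to $B(M^*)$. Restoring these links reaches no new node, so $S(M^*)=S(M)$ and $M^*\in D$. Moreover, $M^*$ is a separating subset of $\beta\cup R\cup R'\in\mathcal E$, so $M^*\in\mathcal E$. Thus $M^*\cap\beta$ is admissible, as claimed.

A union bound now gives
$$q^{|\beta|}\,\mathbb P(M\in D\mid R,R')\le\sum_{J\text{ admissible}}q^{|\beta|}(1-q)^{|\beta\setminus J|}.$$
The term indexed by $J$ is the probability that $M\cap\beta=J$ and $\beta\setminus J\subseteq M'$. Consequently,
$$q^{|\beta|}\,\mathbb P(G_\beta,\ M\in D)\le\mathbb P(G_\beta,\ \beta\subseteq M\cup M',\ M\in\mathcal E\cap D).$$
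The events on the right are disjoint for different $\beta$, since they identify $\beta$ as the first cut of $M\cup M'$. Their probabilities sum to at most $\psi(t)$. Substituting in (10) proves (7).

For (8), apply (5) to obtain
$$\mathbb P(M_t\setminus\beta\in F_\beta,\ M_t\cup\beta\in D)\le\sqrt{p_\beta(t)p(t)}\le p_\beta(t/2)\,p(t/4)^2.$$
Multiplying by $q(t)^{|\beta|}$ and summing, we get from (4) and (9) that
$$\psi(t)\le2^{k-1}\chi(t/2)\,p(t/4)^2.$$
Similarly, $\chi(t)\le2^{k-1}\chi(t/2)$. Multiplying these two inequalities and applying (7) at $t/4$ proves (8). □

**Theorem 4.3.** *Let $(N,L)$ have bond number $k$, let $v\in\mathcal C^N$ and let $\alpha\in(0,1)$. Let $\hat\pi_i^\omega$ be the mean of $\ell$ independent copies of $\sum_{ij\in L_i}\frac{w_i}{w_i+w_j}X_{ij}$. This estimator is unbiased and has cost at most $3|L_i|\ell$. Moreover,*
$$\ell\ge\frac{16^{k-1}n^6|L|^2}{\alpha\varepsilon^2}\quad\text{implies}\quad\mathbb P\big(|\hat\pi_i^\omega-\pi_i^\omega|>\varepsilon\pi_i^\omega\big)\le\alpha.$$

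**Proof.** Only the last claim remains to be shown. For functions $f$ supported on the separating sets, define a norm by
$$\|f\|^2=\int_0^\infty e^{-t}\,\mathbb E\Big[\frac{f(M_t)^2}{\varrho(t,M_t)}\Big]dt,$$
with $0/0=0$. Then $\mathbb EX_{ij}^2=\|\gamma\|^2$.

Let $f$ be the indicator of a family $\mathcal E_{xy}\cap D$ as in Lemma 4.2. On its support, $1/\varrho\le n^2\chi_{xy}(t)$. By (8) and (3),
$$\|f\|^2\le n^2\int_0^\infty e^{-t}\chi(t)\psi(t)\,dt\le16^{k-1}n^2|L|^2I(f)^2.$$
Since $\lambda_{xy}$ is nondecreasing, each level set $\{M:\lambda_{xy}(S(M))>s\}$ is a valid choice of $D$. So $\Gamma$ is a nonnegative combination of such indicators. The triangle inequality and Lemma 4.1 give
$$\|\gamma\|\le\|\Gamma\|\le4^{k-1}n|L|\,I(\Gamma)\le4^{k-1}n^3|L|\,Sh_{ij}.$$
By the triangle inequality again, one observation for node $i$ has second moment at most $16^{k-1}n^6|L|^2(\pi_i^\omega)^2$. Chebyshev's inequality completes the proof. □

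**Corollary 4.4.** *Let $\kappa(n)$ be a sequence of positive integers. Consider the networks whose bond number is at most $\kappa(n)$, where $n$ is the number of nodes. On this class, the position value of games in $\mathcal C^N$ can be estimated with relative error $\varepsilon$ at cost polynomial in $n$ and $1/\varepsilon$ if and only if $\kappa(n)=O(\log n)$.*

**Proof.** Sufficiency follows from Theorem 4.3. Conversely, suppose that $\kappa(n)/\log n$ tends to infinity along a subsequence. Apply Theorem 3.1 with $\eta=1/2$ and $k=\min\{\kappa(n),\lfloor n/C\rfloor\}$, and add pendant null players to reach $n$ nodes. Relative error $1/2$ gives an estimate within a factor $2$, and eventually $2<c^k$. The cost is therefore superpolynomial along the subsequence. □

## 5. The optimal base for outerplanar networks

In this section, we show that the constant $1/e$ in Theorem 3.1 cannot be improved. We treat each cut separately, and let the missing links accumulate gradually in a population of samples.

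Fix a cut $\beta$ of size $r$ and a nonempty decreasing family $D$ of subsets of $E\setminus\beta$. Write $R_t=M_t\setminus\beta$ and $P(t)=\mathbb P(R_t\in D)$.

### 5.1. An entropy inequality

For $G\ge0$, let $\operatorname{Ent}(G)=\mathbb E[G\ln G]-\mathbb EG\ln\mathbb EG$. We use the following inequality of Wu (2000). Let $G$ be a bounded positive function of finitely many independent Poisson variables of mean $t$, and let $G_a$ be its value after variable $a$ is increased by one. Then
$$\operatorname{Ent}(G)\le t\,\mathbb E\sum_a\big(G_a\ln(G_a/G)-G_a+G\big). \tag{11}$$
By adding a constant that tends to zero, (11) extends to nonnegative nonincreasing $G$. The next lemma is a variant of the restricted hypercontractivity of Nourdin et al. (2020), and its proof follows the same method.

**Lemma 5.1.** *Let $\rho>1$ and $0<t\le u$, and put $h_t=\mathbb P(R_u\in D\mid R_t)/P(u)$. Then*
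$$\ln\mathbb Eh_t^\rho\le(\rho-1)\,(t/u)^{1/\rho}\,\ln\frac1{P(u)}.$$

**Proof.** Regard $h_t$ as a nonincreasing function of the set $R=R_t$. It is positive on $D$ and vanishes elsewhere. For $R\in D$ and $a\in E\setminus\beta$, let $\theta_a=h_t(R\cup\{a\})/h_t(R)\in[0,1]$. The backward equation of the process reads $\partial_th_t=h_t\sum_a(1-\theta_a)$. Hence $\Phi(t)=\mathbb Eh_t^\rho$ satisfies
$$\Phi'(t)=\mathbb E\Big[h_t^\rho\sum_a\big(\theta_a^\rho-1+\rho(1-\theta_a)\big)\Big].$$

For $\theta\in[0,1]$, we have
$$(\rho-1)\big(\rho\theta^\rho\ln\theta-\theta^\rho+1\big)\le\rho\big(\theta^\rho-1+\rho(1-\theta)\big).$$
Indeed, both sides vanish at $\theta=1$. With $y=\theta^{\rho-1}$, their derivatives are $\rho^2y\ln y$ and $\rho^2(y-1)$, and the first is at least the second.

The set $R_t$ is distributed as the support of a vector of independent Poisson variables of mean $t$. Applying (11) to $h_t^\rho$ therefore gives
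$$(\rho-1)\operatorname{Ent}(h_t^\rho)\le\rho t\,\Phi'(t).$$
On the other hand, $\mathbb Eh_t=1$. Jensen's inequality for $y\ln y$, applied to $h_t^{\rho-1}$ under the measure $h_t\,d\mathbb P$, gives $(\rho-1)\mathbb E[h_t^\rho\ln h_t]\ge\Phi\ln\Phi$. Equivalently,
$$(\rho-1)\operatorname{Ent}(h_t^\rho)\ge\Phi\ln\Phi.$$
Thus $\ln\Phi\le\rho t(\ln\Phi)'$, so $t^{-1/\rho}\ln\Phi(t)$ is nondecreasing. Since $\Phi(u)=P(u)^{1-\rho}$, the result follows. □

### 5.2. A sequential sampling procedure

**Proposition 5.2.** *For $\eta\in(0,1)$, the number*
$$I=\int_0^\infty e^{-t}q(t)^rP(t)\,dt$$
*can be estimated with relative error $\varepsilon$, with probability at least $3/4$, from at most $e^{(1+\eta)r/e}(|L|/\varepsilon)^{O(1/\eta)}$ tests of membership in $D$.*

**Proof.** *Discretization.* Put $\tau=\varepsilon/(4|L|)$, and let $d$ be the least integer with $e^{-d\tau}\le\varepsilon4^{-|L|-1}$. Then $d$ is polynomially bounded in $|L|/\varepsilon$. Define
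$$P_l=P(l\tau),\qquad b_l=\int_{(l-1)\tau}^{l\tau}e^{-t}q(t)^r\,dt,\qquad I'=\sum_{l=1}^db_lP_l.$$
During one step, no link is added with probability at least $e^{-\varepsilon/4}$. Hence $P_{l-1}\le e^{\varepsilon/4}P_l\le2P_l$. Since $\emptyset\in D$, we also have $I\ge I(\mathbf 1_{\{\beta\}})\ge4^{-|L|}$. It follows that
$$(1-\varepsilon/2)I\le I'\le I. \tag{12}$$
Set
$$\rho=1+\eta,\qquad\delta=\frac{\varepsilon}{128d},\qquad\Lambda=|L|\,\delta^{-1-1/\eta}e^{\rho r/e},\qquad K=\lceil\Lambda/\delta^2\rceil.$$

*The procedure.*

1. Start with $K$ copies of the empty set and $\hat P_0=1$.
2. At step $l=1,\dots,d$, draw $K$ sets uniformly, with replacement, from the current survivors. Continue the process $R_t$ from each of them independently for time $\tau$.
3. The resulting sets that lie in $D$ are the new survivors. Put $\hat P_l=\hat P_{l-1}K_l/K$, where $K_l$ is their number. If $K_l=0$, all later estimates are zero.
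4. Return $\hat I=\sum_lb_l\hat P_l$.

This uses at most $Kd$ tests, which is within the stated bound.

*A martingale.* Fix a step $u$. Let $\varphi\ge0$ be a function of the trajectory up to step $u$ that vanishes unless $R_{u\tau}\in D$. Let $\varphi_l$ be its conditional expectation given the trajectory up to step $l$. It vanishes on trajectories that have left $D$. Put $Y_0=\mathbb E\varphi$ and
$$Y_l=\frac{\hat P_{l-1}}K\sum\varphi_l,$$
where the sum runs over the $K$ trajectories generated at step $l$. Given the past, these trajectories are independent and identically distributed. Moreover, $Y_{l-1}$ equals $\hat P_{l-1}$ times the mean of $\varphi_{l-1}$ over the survivors of step $l-1$. Therefore $(Y_l)$ is a martingale, and
$$\operatorname{Var}(Y_l\mid\text{past})\le\frac{\hat P_{l-1}}K\,(\max\varphi_l)\,Y_{l-1}. \tag{13}$$
Taking $\varphi=\mathbf 1[R_{u\tau}\in D]$ shows that $\mathbb E\hat P_u=P_u$. By Markov's inequality, the event
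$$\mathcal G=\{\hat P_l\le8dP_l\text{ for all } l\}$$
has probability at least $7/8$.

*Significant steps.* Call $u$ *significant* if $b_uP_u\ge\delta I$. Fix such a step, and put $\zeta=\ln(1/P_u)$. For $1\le l\le u$, write $s=l/u$ and
$$H_l=\delta^{-1/\eta}\exp(s^{1/\rho}\zeta).$$
By (3) and $b_u\le q(u\tau)^r$,
$$q(l\tau)^rP_l\le|L|\,I\le|L|\,\delta^{-1}q(u\tau)^rP_u.$$
Using (4), we get $P_l\le|L|\,\delta^{-1}\min\{1,s^{-r}e^{-\zeta}\}$. Hence
$$P_lH_l\le|L|\,\delta^{-1-1/\eta}\exp\Big(s^{1/\rho}\zeta-\max\{0,\ \zeta-r\ln(1/s)\}\Big).$$
As a function of $\zeta$, the exponent is largest at $\zeta=r\ln(1/s)$. Its value there is $rs^{1/\rho}\ln(1/s)\le\rho r/e$. We conclude that
$$P_lH_l\le\Lambda. \tag{14}$$

Let $h$ be as in Lemma 5.1, with final time $u\tau$. That lemma gives
$$\mathbb P(R_{u\tau}\in D,\ h_{l\tau}>H_l)\le P_u\,H_l^{-\eta}\,\mathbb Eh_{l\tau}^\rho\le\delta P_u.$$
Now let $\varphi$ be the indicator that $R_{u\tau}\in D$ and that $h_{l\tau}\le H_l$ for all $1\le l\le u$. Then $Y_u\le\hat P_u$ and
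$$\mathbb E(\hat P_u-Y_u)=P_u-Y_0\le d\delta P_u. \tag{15}$$
By (14), we also have $\varphi_l\le P_uH_l\le\Lambda P_u/P_l$.

Stop the martingale at the first $l$ with $\hat P_l>8dP_l$. For every increment up to that time, $\hat P_{l-1}\le16dP_l$. By (13), the stopped martingale has variance at most
$$16d^2\Lambda P_u^2/K\le(4d\delta P_u)^2$$
at step $u$. It coincides with $Y_u$ on $\mathcal G$. Combining this with (15),
$$\mathbb E\big[|\hat P_u-P_u|\,\mathbf 1_{\mathcal G}\big]\le6d\delta P_u.$$

*Conclusion.* Every step that is not significant satisfies $b_u\,\mathbb E|\hat P_u-P_u|\le2\delta I$. Summing over all steps,
$$\mathbb E\big[|\hat I-I'|\,\mathbf 1_{\mathcal G}\big]\le8d\delta I=\varepsilon I/16.$$
Thus $|\hat I-I'|>\varepsilon I/2$ has probability at most $1/8+1/8$. Together with (12), this proves the proposition. □

**Theorem 5.3.** *Let $(N,L)$ have bond number $k$ and at most $\nu$ bonds, and let $\eta\in(0,1)$. For games in $\mathcal C^N$, every weighted position value $\pi_i^\omega$ can be estimated with relative error $\varepsilon$ at cost at most*
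$$\nu\,e^{(1+\eta)k/e}\,(|L|/\varepsilon)^{O(1/\eta)}.$$

**Proof.** Fix a link at $i$. For each of its at most $\nu$ cuts $\beta$, let $\gamma_\beta(M)$ equal $\gamma(M)$ when $\beta$ is the first cut of $M$, and zero otherwise. Then $I(\gamma)=\sum_\beta I(\gamma_\beta)$.

The function $R\mapsto\gamma_\beta(\beta\cup R)$ is nonincreasing, with maximum $\gamma(\beta)$, and $I(\gamma_\beta)\ge4^{-|L|}\gamma(\beta)$. Evaluate $\gamma(\beta)$, and discard $\beta$ if this value is zero.

Otherwise, round $\gamma_\beta$ down to the numbers $\gamma(\beta)(1+\varepsilon/4)^{-s}$, for $s=0,1,\dots$, and replace the values below $\varepsilon4^{-|L|-1}\gamma(\beta)$ by zero. This lowers $I(\gamma_\beta)$ by a fraction at most $\varepsilon/2$. As a function of $R$, the rounded function is a known nonnegative combination of $(|L|/\varepsilon)^{O(1)}$ indicators of nonempty decreasing families. A membership test for any of them costs at most three evaluations.

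Apply Proposition 5.2, with error $\varepsilon/2$, to each family, for each cut and each link at $i$. Since $\nu\le2^{|L|}$, medians of $O(|L|+\ln(1/\varepsilon))$ runs make all the estimates correct simultaneously with probability at least $3/4$. Nonnegative combinations preserve relative error, and the result follows. □

**Corollary 5.4.** *Consider the numbers $a$ for which the position value of games in $\mathcal C^N$ can be estimated with relative error $\varepsilon$, on all outerplanar networks, at cost $a^k$ times a polynomial in $n$ and $1/\varepsilon$. Their infimum is $e^{1/e}$.*

**Proof.** The networks of Theorem 3.1 are outerplanar and have $O(k)$ nodes, so no $a<e^{1/e}$ is possible.

Conversely, every bond lies in a single block. A block of an outerplanar network is a single link or a cycle with noncrossing chords. In the second case, the two sides of a bond are connected, so by planarity they are complementary arcs of the cycle. The number of bonds is therefore $O(n^2)$, and Theorem 5.3 gives every $a>e^{1/e}$. □

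## 6. Concluding remarks

We have determined how far the guarantee of Algaba and Saavedra-Nieves (2024) can be strengthened to relative error for zero-normalized convex games. At polynomial cost this is impossible in general, although it is possible for the Shapley value of the same games. The parameter that governs the worst case is the bond number. In particular, the degree of the node, which appears in their sample sizes, does not control this cost.

Two questions remain open. For arbitrary networks, we have only placed the optimal base between $e^{1/e}$ and $16$. In addition, the estimator of Section 4 requires conditional samples and probabilities that depend on the network alone, and we have not bounded the time needed to obtain them. One of these probabilities is the two-terminal unreliability, which in general is at least as hard to approximate as the number of independent sets of a bipartite graph (Feng et al., 2026). We do not know whether a total running time of $2^{O(k)}$ times a polynomial can be achieved on every network.
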